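# A SHORT PROOF OF THE COT–CATONI BOUNDS FOR PIECEWISE CONSTANT COOLING SCHEDULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cot and Catoni proved that generalized simulated annealing with a piecewise constant geometric cooling schedule approaches the optimal convergence exponent $1/D$ with a fixed number of temperature steps, and that one schedule with a slowly growing number of steps attains it on every energy landscape. We give a short, self-contained proof of both theorems, under the original hypotheses and with smaller logarithmic factors. The mean number of distinct states visited before reaching a ground state serves as a bounded Lyapunov function. It yields a bound of order $n^{-1/D}$, uniform in the temperature, for the probability that the chain in equilibrium avoids the ground states for $n$ iterations. A union bound over the temperature steps completes the proof. No decomposition into cycles is needed.

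*Key words and phrases.* Simulated annealing, rare transitions, triangular cooling schedules, hitting times, Lyapunov function.

## 1. Introduction

Simulated annealing looks for the minima of an energy $U$ on a finite set $E$ by running a Markov chain whose temperature is lowered over time. This paper concerns the probability that the search has failed after a prescribed number $N$ of iterations.

Convergence under logarithmic cooling goes back to Geman and Geman [8], and the sharp condition to Hajek [9]. For a finite horizon, Catoni [2] in the reversible case and Trouvé [15] in general showed that the best exponent of decay in $N$ is $1/D$, where $D$ is the difficulty of the energy landscape. Cot and Catoni [4] then studied schedules made of $r$ steps of equal length, with temperatures in geometric progression. Their main result consists of two theorems. The first ([4], Theorem 6.2) is a nonasymptotic bound whose exponent tends to $1/D$ as $r$ grows. The second ([4], Theorem 6.3) reaches $1/D$ with a schedule that does not depend on the landscape. The surrounding theory is presented in [3], and Fukushima-Kimura and Sakai [6] have recently applied these results to algorithms with parallel trials.

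The argument of [4], which is the only one we know for these theorems, follows the chain down through a sequence of target energy levels. A second sequence of levels confines it, during each step, to a cycle in the sense of Freidlin and Wentzell [5]. The chain is compared with a chain reflected in that cycle, whose virtual energy and critical depth must be identified and whose hitting times are estimated by a graph formula. The probability of leaving the cycle is bounded separately, and the two sequences of levels are tuned for each theorem.

We record only whether or not the chain visits a ground state during each step. After a visit, its law is dominated by a constant multiple of the equilibrium law. So it is enough to bound the probability that a chain started near equilibrium avoids the ground states for a whole step. The size of this probability is easy to guess. A well with bottom at energy $u$ has weight about $e^{-\beta u}$ and holds the chain for a time at most about $e^{\beta Du}$. The wells that can hold it for time $n$ should therefore have weight $O(n^{-1/D})$, whatever the inverse temperature $\beta$. Lemma 3.2 proves this through a scalar recursion, with no reference to wells. The cycles, the reflected chains, the graph formula for hitting times and both sequences of levels are then unnecessary.

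The individual tools are classical. The tree formula for the invariant law is in [5], and its consequences (2) and (3) below are also used in [4]. The identity (5), between an escape probability and a Dirichlet form, belongs to the potential theory of Markov chains; see [1] and, without reversibility, [7]. Bounding a Dirichlet form along a path of least elevation is an idea of Holley and Stroock [10]. The recursion is a discrete version of the arguments of Nash [13] and Liggett [12], which are related to the weak Poincaré inequalities of [14]. Such inequalities have been applied to annealing diffusions by Zitt [16], and to sampling through a succession of warm starts by Huang, Mohanty, Rajaraman and Wu [11]. Our contribution is the reduction of the theorems of [4] to the temperature-uniform estimate (7), together with its proof by the Lyapunov function of Lemma 3.1.

Everything we use is proved below. The fact that $1/D$ cannot be improved is the separate result of [2] and [15], which we do not reprove.

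## 2. Setting up the problem

**2.1. The chain at constant temperature.** Let $E$ be a set with $\nu<\infty$ elements. Let $V:E\times E\to[0,+\infty]$ be irreducible, in the sense that any state can be reached from any other along arrows $(u,v)$ with $V(u,v)<\infty$. Let $(p_\beta)_{\beta\ge0}$ be transition matrices such that, for some $a\in(0,1]$,

$$
a\,e^{-\beta V(x,y)}\le p_\beta(x,y)\le a^{-1}e^{-\beta V(x,y)},\qquad x,y\in E,\ \beta\ge0, \tag{1}
$$

where $e^{-\beta\cdot\infty}=0$. We assume neither reversibility, nor aperiodicity, nor regularity in $\beta$. We write $\mathbb P^x_\beta$ and $\mathbb E^x_\beta$ for the law and expectation of the chain $(X_n)$ with matrix $p_\beta$ started at $x$, and $\mu_\beta$ for its invariant law.

Let $G(x)$ be the set of spanning trees of $E$ with all arrows directed towards the root $x$. The virtual energy is

$$
U(x)=W(x)-\min_E W,\qquad\text{where}\quad W(x)=\min_{g\in G(x)}\sum_{(u,v)\in g}V(u,v).
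$$

The following lemma is standard. We include its usual proof for completeness.

**Lemma 2.1.** *Put $b=a^{2\nu}\nu^{-\nu-1}$. For all $\beta\ge0$, $n\ge0$ and $x,y\in E$,*

$$
b\,e^{-\beta U(x)}\le\mu_\beta(x)\le b^{-1}e^{-\beta U(x)}, \tag{2}
$$

$$
\mathbb P^x_\beta(X_n=y)\le b^{-2}e^{-\beta(U(y)-U(x))}. \tag{3}
$$

*Proof.* Give a graph $g$ the weight $\prod_{(u,v)\in g}p_\beta(u,v)$, and let $w(x)$ be the total weight of $G(x)$. Consider the maps $E\to E$ that have a single periodic orbit, this orbit containing $x$. Deleting the arrow that leaves $x$ shows that the total weight of their graphs is $w(x)\sum_yp_\beta(x,y)=w(x)$. Deleting instead the arrow of the orbit that enters $x$ shows that it is $\sum_yw(y)p_\beta(y,x)$. Hence $\mu_\beta$ is proportional to $w$. By (1), $a^\nu\le w(x)e^{\beta W(x)}\le\nu^\nu a^{-\nu}$, and normalizing gives (2). Invariance gives $\mu_\beta(x)\mathbb P^x_\beta(X_n=y)\le\mu_\beta(y)$, whence (3). □

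Let $B=\{U=0\}$ be the set of ground states. For $x\notin B$, let $h(x)\ge 0$ be the least number such that some path from $x$ to $B$ uses only arrows $(u,v)$ with

$$
U(u)+V(u,v)\le U(x)+h(x). \tag{4}
$$

In the notation of [4], $h(x)=\min_{y\in B}H_U(x,y)-U(x)$. The first critical depth and the difficulty are

$$
H_1=\max_{x\notin B}h(x),\qquad D=\max_{x\notin B}\frac{h(x)}{U(x)}.
$$

As the statements of [4] implicitly require, we assume that $B\ne E$ and $D>0$. Throughout the paper,

$$
c=\frac{2\nu^4}{ab^4}.
$$

This constant depends only on $a$ and $|E|$.

**2.2. The annealing chain.** Let $M,r\ge1$ be integers, let $N=Mr$, and let $\gamma_k=\gamma_0\rho^k$ with $\gamma_0\ge0$ and $\rho\ge1$. The annealing chain makes its $n$th transition with the matrix $p_{\gamma_k}$ when $kM<n\le(k+1)M$, for $k=0,\dots,r-1$. We write $\mathbb P^x$ for its law when started at $x$. Its probability of failure at level $\eta>0$ is

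$$
F(\eta)=\max_{x\in E}\mathbb P^x\big(U(X_N)\ge\eta\big).
$$

## 3. An upper bound for the hitting time of the ground states

In this section $\beta\ge0$ is fixed and $\tau=\inf\{n\ge0:X_n\in B\}$. Let $\Phi(y)$ be the mean number of distinct states visited strictly before time $\tau$, under $\mathbb P^y_\beta$. Thus $\Phi=0$ on $B$ and $1\le\Phi\le\nu$ outside $B$.

**Lemma 3.1** (Drift of $\Phi$). *For every $x\notin B$,*

$$
(\Phi-p_\beta\Phi)(x)\ge\frac{\nu^2}{c}\,e^{-\beta h(x)}.
$$

*Proof.* We have $\Phi=\sum_{x\notin B}\varphi_x$, where $\varphi_x(y)=\mathbb P^y_\beta(X_n=x\text{ for some }0\le n<\tau)$. The function $\varphi_x$ equals $1$ at $x$, vanishes on $B$, and satisfies $\varphi_x=p_\beta\varphi_x$ at every other state. Consequently $(\Phi-p_\beta\Phi)(x)=(\varphi_x-p_\beta\varphi_x)(x)$, and

$$
\begin{aligned}
\mu_\beta(x)(\Phi-p_\beta\Phi)(x)
&=\sum_u\mu_\beta(u)\,\varphi_x(u)\,(\varphi_x-p_\beta\varphi_x)(u)\\
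&=\frac12\sum_{u,v}\mu_\beta(u)p_\beta(u,v)\big(\varphi_x(u)-\varphi_x(v)\big)^2.
\end{aligned} \tag{5}
$$

The last equality follows by expanding the square and using the invariance of $\mu_\beta$.

Take a path from $x$ to $B$ satisfying (4) and erase its loops, so that it has fewer than $\nu$ arrows. Along this path $\varphi_x$ goes from $1$ to $0$, so $\varphi_x(u)-\varphi_x(v)\ge1/\nu$ for one of its arrows $(u,v)$. For this arrow, (1), (2) and (4) give

$$
\mu_\beta(u)p_\beta(u,v)\ge ab\,e^{-\beta(U(x)+h(x))}\ge ab^2\mu_\beta(x)\,e^{-\beta h(x)}.
$$

Keep only this term in (5), and note that $ab^2/(2\nu^2)\ge\nu^2/c$. □

**Lemma 3.2** (Tail of the hitting time). *For all $x\in E$ and $n\ge0$,*

$$
\mathbb P^x_\beta(\tau>n)\le\nu^2\exp\Big(-\frac nc\,e^{-\beta H_1}\Big), \tag{6}
$$

$$
e^{-\beta U(x)}\,\mathbb P^x_\beta(\tau>n)\le\frac{\nu^2}{b^2}\Big(1+\frac{Dn}{c}\Big)^{-1/D}. \tag{7}
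$$

*Proof.* Put $s_n=\nu^{-2}\,\mathbb E^x_\beta[\Phi(X_n);\tau>n]$, so that $s_0\le1$ and $\mathbb P^x_\beta(\tau>n)\le\nu^2s_n$. Since $\Phi\le\nu$ and there are at most $\nu$ states, some $y_n\notin B$ satisfies

$$
\mathbb P^x_\beta(X_n=y_n,\ \tau>n)\ge s_n. \tag{8}
$$

Because $\Phi$ vanishes on $B$, the Markov property, Lemma 3.1 and (8) give

$$
s_n-s_{n+1}=\nu^{-2}\,\mathbb E^x_\beta\big[(\Phi-p_\beta\Phi)(X_n);\tau>n\big]\ge\frac{s_n}{c}\,e^{-\beta h(y_n)}.
$$

Therefore

$$
s_{n+1}\le s_n\exp\Big(-\frac1c\,e^{-\beta h(y_n)}\Big). \tag{9}
$$

Using $h\le H_1$ in (9) proves (6).

For (7), put $t_n=b^2e^{-\beta U(x)}s_n$. By (8) and (3), $t_n\le e^{-\beta U(y_n)}$. Since $h\le DU$, it follows that $e^{-\beta h(y_n)}\ge t_n^D$, and (9) gives $t_{n+1}\le t_n\exp(-t_n^D/c)$. As long as $t_{n+1}>0$, we thus have

$$
t_{n+1}^{-D}\ge t_n^{-D}\exp(Dt_n^D/c)\ge t_n^{-D}+D/c.
$$

As $t_0\le1$, we obtain $t_n\le(1+Dn/c)^{-1/D}$ for every $n$, which proves (7). □

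## 4. Rate of convergence under a piecewise constant cooling schedule

Both theorems are special cases of one estimate. Its three terms account for the first step, the changes of temperature and the last step.

**Proposition 4.1.** *For every schedule of Section 2.2 and every $\eta>0$,*

$$
F(\eta)\le c\left[\exp\Big(-\frac Mc\,e^{-\gamma_0H_1}\Big)+(r-1)\Big(1+\frac{DM}{c}\Big)^{-1/(\rho D)}+e^{-\gamma_{r-1}\eta}\right]. \tag{10}
$$

**Theorem 4.2** (Schedule tuned from bounds on the landscape). *Let $d\ge c$, $\overline H\ge H_1$, $0<\underline D\le D$ and $0<\eta\le H_1/D$. Let $r$ divide $N$, with $N/r\ge d$. Put*

$$
m=\frac N{rd},\qquad L=1+\frac{\log m}{\underline D},\qquad \rho=\Big(\frac{\overline H}{\eta\underline D}\Big)^{1/r},\qquad \gamma_k=\frac{\log(m/L)}{\eta\underline D}\,\rho^{k-r}.
$$

*Then*

$$
F(\eta)\le c(r+1)\Big(\frac Lm\Big)^{1/(\rho D)}\le cdr\;m^{-1/(\rho D)}L^{(1+1/D)/\rho}. \tag{11}
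$$

*In particular, the following hold as $N\to\infty$.*

(i) *If $r$ stays between two positive multiples of $\log N$, then*
$$F(\eta)=O\big((\log N)^{1+2/D}N^{-1/D}\big).$$

(ii) *If $\alpha>0$ and $r\ge\log(\overline H/(\eta\underline D))/\log(1+\alpha)$ is fixed, then*
$$F(\eta)=O\big((N^{-1}\log N)^{1/((1+\alpha)D)}\big).$$

**Theorem 4.3** (Schedule independent of the landscape). *Let $\gamma_0>0$ and $\varepsilon>0$, and put*

$$
\rho=1+(\log M)^{-1-\varepsilon},\qquad \gamma_k=\gamma_0\rho^k,\qquad r=\lfloor(\log M)^{1+2\varepsilon}\rfloor,\qquad N=Mr.
$$

*For all sufficiently large $M$ and all $\eta>0$,*

$$
\begin{aligned}
F(\eta)&\le 2c\,(c/D)^{1/D}\,M^{-1/D}(\log M)^{1+2\varepsilon}\\
&\le M^{-1/D}(\log M)^{2(1+\varepsilon)+1/D}\\
&\le N^{-1/D}(\log N)^{2(1+\varepsilon)(1+1/D)}.
\end{aligned} \tag{12}
$$

**Remarks.** (i) The last member of (11) is the bound of Theorem 6.2 of [4], for the same schedule. The last two lines of (12) are the bounds of Theorem 6.3 of [4], with the constant $C$ of that theorem equal to $1$. As in [4], the threshold for $M$ is not uniform: it depends on $a$, $E$, $V$, $\gamma_0$ and $\varepsilon$.

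(ii) The hypotheses of Theorem 4.2, which are those of [4], allow $m<L$. The $\gamma_k$ are then negative, but the bounds in (11) exceed $1$ and hold however the chain is defined. We may therefore assume $m\ge L$.

(iii) The difficulty enters the proofs only through the inequality $h\le DU$. It may be replaced throughout by any positive upper bound, which also covers landscapes of difficulty zero.

*Proof of Proposition 4.1.* Let $A_k$ be the event that $X_n\in B$ for some $n$ with $kM\le n\le(k+1)M$. Condition on the first such $n$ and on $X_n$, and apply (3) from this ground state. This gives

$$
\mathbb P^x\big(A_k,\ X_{(k+1)M}=y\big)\le b^{-2}e^{-\gamma_kU(y)},\qquad y\in E. \tag{13}
$$

If $A_0$ occurs and $A_{r-1}$ does not, then $A_{k-1}\setminus A_k$ occurs for some $k$. Hence

$$
\mathbb P^x\big(U(X_N)\ge\eta\big)\le\mathbb P^x_{\gamma_0}(\tau>M)+\sum_{k=1}^{r-1}\mathbb P^x(A_{k-1}\setminus A_k)+\mathbb P^x\big(A_{r-1},\ U(X_N)\ge\eta\big).
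$$

The first term is bounded by (6). By (13), the last is at most $\nu b^{-2}e^{-\gamma_{r-1}\eta}$. For the others we use, in turn, the Markov property at time $kM$ together with (13), the inequality $q\le q^{1/\rho}$ for $q\in[0,1]$, and (7):

$$
\begin{aligned}
\mathbb P^x(A_{k-1}\setminus A_k)
&\le b^{-2}\sum_ye^{-\gamma_{k-1}U(y)}\,\mathbb P^y_{\gamma_k}(\tau>M)\\
&\le b^{-2}\sum_y\Big(e^{-\gamma_kU(y)}\,\mathbb P^y_{\gamma_k}(\tau>M)\Big)^{1/\rho}\\
&\le\frac{\nu^3}{b^4}\Big(1+\frac{DM}c\Big)^{-1/(\rho D)}.
\end{aligned}
$$

The three prefactors $\nu^2$, $\nu b^{-2}$ and $\nu^3b^{-4}$ are all at most $c$. □

*Proof of Theorem 4.2.* We have $\rho\ge1$, since $\eta\underline D\le H_1\le\overline H$. We also have $M/c\ge m\ge L\ge1$, where $M=N/r$. Put $\theta=(L/m)^{1/(\rho D)}$. We bound the three terms in the bracket of (10).

Since $\gamma_0=\log(m/L)/\overline H$, we have $(M/c)e^{-\gamma_0H_1}\ge L$. So the first term is at most $e^{-L}\le m^{-1/\underline D}\le\theta$.

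Since $(1+Dm)L\ge1+m\log m\ge m$, we have $1+DM/c\ge m/L$. So the second term is at most $(r-1)\theta$.

The third term equals $(L/m)^{1/(\rho\underline D)}$, which is at most $\theta$.

This proves the first inequality in (11). The second follows from $r+1\le dr$ and $L\ge1$.

In case (i), $\rho=1+O(1/\log N)$ and $\log(m/L)\le\log N$, so that $(L/m)^{1/\rho}=O(L/m)=O((\log N)^2/N)$. In case (ii), $\rho\le1+\alpha$ and $L/m=O(N^{-1}\log N)$. Both claims now follow from (11). □

*Proof of Theorem 4.3.* It suffices to take $\eta=\min_{E\setminus B}U$, for which $F(\eta)$ is largest. Let $M\to\infty$ in the bracket of (10). The first term is exponentially small in $M$. Since $(r-1)\log\rho\sim(\log M)^\varepsilon$, we have $\gamma_{r-1}/\log M\to\infty$, so the third term is $o(M^{-1/D})$. Since $(1-1/\rho)\log M\to0$, the second term is equivalent to $r(DM/c)^{-1/D}$. This proves the first line of (12).

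The second line holds as soon as $(\log M)^{1+1/D}\ge2c(c/D)^{1/D}$. The third follows from $M\le N$ and

$$
M^{-1/D}=r^{1/D}N^{-1/D}\le(\log N)^{(1+2\varepsilon)/D}N^{-1/D}.\qquad\square
$$

## 5. Conclusion

The two critical quantities of the landscape come from the same recursion (9). The inequality $h\le H_1$ controls the first step, where the starting point is arbitrary. The inequality $h\le DU$ controls each later step, at a cost of order $M^{-1/(\rho D)}$ that depends on the temperatures only through their ratio $\rho$. This accounts for the robustness of geometric schedules: it is enough to start hot, to finish cold, and to keep this ratio close to one.

The constant $c$ is explicit but, as in [4], it grows very quickly with $|E|$. Apart from the factor $|E|^4$, this growth comes entirely from the constant $b$ in (2). Any better value of $b$ available for a particular model can be used in the proof without further change.
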